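# At Which Couplings Does Q-Value Iteration Learn an Empirical Evidence Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who fit simple models to their observations also change those observations by acting. Hamed, Marden and Shamma gave conditions under which Q-value iteration reaches an Empirical Evidence Equilibrium (EEE) when this feedback is weak, and asked what happens as it grows. We consider games with rational data that interpolate linearly between uncoupled and coupled kernels, and determine exactly which sets of couplings can be the set of convergence. For greedy policies, we assume a fixed tie-breaking order and a unique EEE with positive margin at each positive coupling. The convergence sets for a prescribed initialization are then precisely the computably enumerable unions of intervals with algebraic endpoints. Those for all initializations are precisely the effectively coanalytic sets. A uniform margin adds only the requirement that the set contain an interval at zero. For softmax policies with a unique, uniformly locally attracting equilibrium and a prescribed initialization, the convergence sets are precisely the effectively open sets containing an interval at zero. In particular, the critical coupling can be uncomputable, and without a uniform margin it is undecidable whether greedy learning converges at all sufficiently weak couplings.

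## I. Introduction

An agent in a large system seldom knows how its observations are produced. It can still record them, fit a small model, and optimize against that model. The Empirical Evidence Equilibrium of Dudebout and Shamma [1] describes the steady states of this behavior: strategies are optimal for the models, and models match the data that the strategies generate.

Hamed, Marden and Shamma [2] studied Q-value iteration as a way to reach such a state. Their greedy dynamics converge when the coupling between actions and transitions is small relative to the equilibrium margin, and their softmax dynamics contract when it is small relative to the temperature. They illustrate this on kernels of the form $(1-\alpha)\Phi_U+\alpha\Phi_C$, observe convergence beyond the proven range, and leave the behavior at larger couplings open. One might hope for a critical coupling, a finite list of transitions, or at least a checkable criterion for convergence when the equilibrium is unique.

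Several related results concern other dynamics. Coarse Q-learning can cycle despite a unique equilibrium [3]. Replicator dynamics can simulate Turing machines [4] and have noncomputable basin probabilities [5], and global convergence of piecewise affine maps is undecidable [6]. For a fixed Markov decision process, where value iteration always converges, finite-horizon complexity and exact reachability are studied in [7], [8]. Closest in spirit are the quantum spin systems with uncomputable phase diagrams [9] and with a phase transition at Chaitin's constant [10]. These results do not determine what can happen when a parameter only mixes stochastic kernels and every update with a frozen strategy is a contraction.

The present work gives matching necessary and sufficient conditions on the set of convergent couplings, for both policy rules of [2]. They show that, as statements about the shape of this set, the two convergence theorems of [2] cannot be strengthened except by constraints of computability. In the greedy construction, the action serves as a program counter that the environment echoes back into the model, and differences of values between local states serve as registers. Weak coupling shrinks all registers by a common positive factor, which greedy comparisons ignore.

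We borrow several devices: counter machines [11], restarts with a growing time budget as in [6], subtraction relative to a reference value as in [7], computation by recurrent networks [12], [13], and an outside option that is the only equilibrium of an otherwise cyclic game [14].

## II. The Stochastic Game Framework

We use the model of [2]. All sets are finite. The environment has state $w\in\mathcal W$. Agent $i$ has a local state $x_i$, a memory $z_i$, a reward $g_i(x_i,a_i,s_i)$ and a discount factor $\delta_i\in(0,1)$. With conditionally independent draws,
$$
s_i\sim M_i(w),\quad a_i\sim\sigma_i(z_i,x_i),\quad w^+\sim\Phi(w,a),\quad x_i^+\sim\varphi_i(x_i,s_i,a_i),\quad z_i^+=l_i(z_i,s_i).
$$
Norms are sup-norms. A profile $Q=(Q_i)$ is *admissible* if $\|Q_i\|\le\|g_i\|/(1-\delta_i)$ for all $i$.

**Definition 2.1.** A **family** consists of the games with kernels
$$
\Phi=(1-\alpha)\Phi_U+\alpha\Phi_C,\qquad \varphi_i=(1-\alpha)\varphi_{U,i}+\alpha\varphi_{C,i},\qquad \alpha\in[0,1],
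$$
together with an admissible initialization $Q^\circ$ and an ordering of each action set. The kernels $\Phi_U,\varphi_{U,i}$ do not depend on actions. All data other than $\alpha$ are rational and independent of $\alpha$.

The coupling value $\lambda$ of [2], measured from these uncoupled kernels, is a constant multiple of $\alpha$. All families are subject to the following condition.

**Assumption 2.2.** For every $\alpha\in[0,1]$ and every $\sigma$, the chain $(w,z,x)$ converges to a unique stationary law, which gives positive mass to every $(z_i,x_i)$.

By compactness, the sensitivity and minimal mass conditions of [2] then hold uniformly in $\alpha$. The *consistent model* $\mu_i^\sigma(z_i,x_i)$ is the stationary conditional law of $s_i$. It is a continuous rational function of $(\alpha,\sigma)$ with rational coefficients. With $V_i=\max_{a_i}Q_i$, put
$$
F_\sigma(Q)_i(z_i,x_i,a_i)=\mathbb E_{s_i\sim\mu_i^\sigma(z_i,x_i),\;x_i^+\sim\varphi_i}\big[g_i(x_i,a_i,s_i)+\delta_iV_i(l_i(z_i,s_i),x_i^+)\big].
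$$
Each $F_\sigma$ preserves admissibility and contracts with factor $\delta=\max_i\delta_i$.

**Definition 2.3.** The pair $(\sigma,\mu^\sigma)$ is an **EEE** if $\sigma$, possibly randomized, uses only actions that maximize the fixed point $Q^*$ of $F_\sigma$. Its **margin** is the least gap, over agents and states, between the best and second-best actions under $Q^*$. A family is **strict** if for each $\alpha\in(0,1]$ it has exactly one EEE, with margin $\xi(\alpha)>0$. It is **uniformly strict** if also $\inf_\alpha\xi(\alpha)>0$.

Our answers involve three classes of sets.

**Definition 2.4.** A subset of $(0,1]$ is:

- **effectively open** if it is the intersection of $(0,1]$ with the union of a computable sequence of open rational intervals;
- **enumerable** if it is the union of a computable sequence of *pieces*, each defined by finitely many inequalities $q(\alpha)>0$ or $q(\alpha)\ge0$ with $q$ a nonzero integer polynomial;
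- **effectively coanalytic**, or $\Pi^1_1$, if there is a computable sequence of open rational intervals $J_k$ and finite words $\omega_k$ of positive integers such that $\alpha$ belongs to the set exactly when every infinite sequence of positive integers extends some $\omega_k$ with $\alpha\in J_k$.

Empty pieces and intervals are allowed. Enumerable sets are thus computable unions of intervals with algebraic endpoints, including single points.

We use the following standard facts [15], [16]. In Euclidean spaces, $\Pi^1_1$ contains every union of a computable sequence of semialgebraic sets defined over $\mathbb Q$. It is closed under finite unions, integer quantifiers and universal real quantifiers, and it contains non-Borel subsets of every nondegenerate interval. Deciding whether a computable tree of integer words has no infinite branch is $\Pi^1_1$-complete.

## III. Q-Value Iteration Dynamics

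The greedy dynamics of [2] are
$$
Q^{(t+1)}=F_{\sigma^{(t)}}(Q^{(t)}),
$$
where $\sigma^{(t)}$ selects a maximizer of $Q^{(t)}$ in each state. We take the first maximizer in the given ordering.

**Definition 3.1.** The set $C^\circ$ consists of the $\alpha\in(0,1]$ for which $Q^{(t)}$ converges from $Q^\circ$. The set $C^\forall\subseteq C^\circ$ consists of those for which it converges from every admissible initialization.

We describe these sets through a simple model of computation.

**Definition 3.2.** A **program** is a finite flow chart with registers $v\in\mathbb R^d$, rational coefficients, and a terminal $H$. Its *nodes* $p\ne H$ are of three types:

- an *assignment* $v\leftarrow(A_p+\alpha B_p)v$, with one outgoing edge;
- a *load* $v\leftarrow v_p$, with one outgoing edge;
- a *test*, which leaves $v$ unchanged and follows its yes-edge if $c_p^\top v>0$ and its no-edge otherwise.

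One load node is called START. A *configuration* is a pair $(p,v)$, and a run *halts* when it reaches $H$.

**Proposition 3.3.** *From a program and rationals $\delta\in(0,1)$ and $\alpha_0\in[0,1)$, one can compute a strict family with one memoryless agent, discount factor $\delta$, uniform uncoupled kernels, positive coupled kernels, and margin*
$$
\xi(\alpha)=2(2d+1)\alpha+\alpha_0/4 .
$$
*It satisfies $(0,\alpha_0]\subseteq C^\forall$. For $\alpha>\alpha_0$:*

1. *$\alpha\in C^\circ$ if and only if the program halts from START;*
2. *$\alpha\in C^\forall$ if and only if the program halts from every configuration.*

**Theorem 3.4.** *Let $C\subseteq U\subseteq(0,1]$.*

1. *There is a strict family with $C^\circ=U$ and $C^\forall=C$ if and only if $U$ is enumerable and $C$ is effectively coanalytic.*
2. *There is a uniformly strict such family if and only if, in addition, $C$ contains an interval $(0,\alpha_0]$ with $\alpha_0>0$.*
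3. *In both cases the family can be taken as in Proposition 3.3, with any rational $\delta\in(0,1)$, and with the numbers of states, signals and actions bounded by an absolute constant. For any enumerable $D$ disjoint from $U$, one can also arrange the following.*
   - *For $\alpha\in D$, the strategies generated from $Q^\circ$ are periodic and nonconstant.*
   - *For transcendental $\alpha\in U\cup D$, the trajectory from $Q^\circ$ meets no ties. Its strategies are unchanged if errors below some positive bound, depending on $\alpha$, are added to $Q^\circ$ and to every update.*

The interval in part 2 is the guarantee of [2, Theorem 3.4]. Apart from this interval and the stated computability conditions, the two convergence sets are arbitrary.

**Corollary 3.5.**

1. *Some strict family, with margin proportional to $\alpha$, has $C^\circ=\varnothing$.*
2. *Some uniformly strict family has $C^\circ=C^\forall=(0,\Omega)$, where $\Omega$ is Chaitin's uncomputable constant.*
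3. *Some uniformly strict family has a non-Borel set $C^\forall$.*
4. *For strict families, deciding whether $C^\circ$ contains all sufficiently small $\alpha>0$ is $\Pi^1_1$-complete, and hence undecidable. The same holds for $C^\forall$.*

In these constructions the local-state coupling can be an arbitrarily small fraction of $\lambda$. It cannot be removed.

**Proposition 3.6.** *If no $\varphi_{C,i}$ depends on the action, then $C^\circ$ and $C^\forall$ are finite unions of intervals with algebraic endpoints, computable from the family.*

We turn to softmax policies. Here $\sigma_i^{(t)}\propto\exp(Q_i^{(t)}/\tau_i)$ for rational temperatures $\tau_i>0$, and, as in [2], the update $F_\sigma$ is unchanged. Fixed points of these dynamics are the approximate EEEs of [2].

**Definition 3.7.** A family with given temperatures is **stable** if the softmax dynamics have a unique fixed point $Q^*_\alpha$ for each $\alpha\in[0,1]$, and $Q_\alpha^*$ attracts all admissible initializations within some distance $\rho>0$ independent of $\alpha$.

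**Theorem 3.8.** *A set $U\subseteq(0,1]$ is the set of couplings at which the softmax dynamics of some stable family converge from $Q^\circ$ if and only if $U$ is effectively open and contains an interval $(0,\alpha_0]$ with $\alpha_0>0$.*

*Two memoryless agents suffice, with any common rational discount factor and temperature, uniform uncoupled kernels, and sizes bounded by an absolute constant. For any effectively open $D$ disjoint from $U$, one can arrange that at each $\alpha\in D$ convergence fails on a whole neighborhood of $Q^\circ$.*

## IV. Numerical Illustration

**Example 4.1.** Take two registers $(e,f)$ and the following program.

- START: load $(20,19)$ and go to $S_1$.
- $S_1$: set $f\leftarrow f-\alpha e$ and go to $T_1$.
- $T_1$: if $f>0$ go to $S_2$; otherwise halt.
- $S_2$: set $f\leftarrow f-\alpha e$ and go to $T_2$.
- $T_2$: if $f>0$ go to $S_1$; otherwise go to START.

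With $\alpha_0=0$, the construction of Proposition 3.3 has 5 local states, 13 actions and 26 environment states. Its unique EEE has margin $10\alpha$, and each node takes two iterations to execute.

The register $f$ first becomes nonpositive after $k=\lceil0.95/\alpha\rceil$ subtractions. If $k$ is odd, the equilibrium strategy is reached at iteration $4k+2$. If $k$ is even, the strategies cycle with period $4k+2$.

| $\alpha$ | $k$ | Exact behavior from $Q^\circ$ |
|---|---|---|
| 1 | 1 | equilibrium strategy from $t=6$ |
| 0.9 | 2 | period 10 |
| 0.4 | 3 | equilibrium strategy from $t=14$ |
| 0.3 | 4 | period 18 |
| 0.2 | 5 | equilibrium strategy from $t=22$ |
| 0.1 | 10 | period 42 |

Thus weakening the coupling in this one family destroys and restores convergence infinitely often.

## V. Conclusion

We characterized the possible sets of convergent couplings for greedy Q-value iteration in strict families and for softmax Q-value iteration in stable families. Uniqueness and local stability of the equilibrium, even with a uniform baseline, imply neither a single transition nor a computable one. A more specific description of the regime beyond [2] therefore needs further structure, such as that of Proposition 3.6.

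These are worst-case results and do not describe typical games. Our characterization of $C^\forall$ uses a fixed tie-breaking order, and our softmax theorem concerns a prescribed initialization. The corresponding characterizations for adversarial tie-breaking and for global softmax convergence remain open.

## Appendix

The proofs follow the order of the statements. Both constructions use the same two components.

*Echo environment.* Let $b(a)$ be a function of the joint action with values in a finite set $\mathcal B$. Environment states are pairs $(b,\zeta)\in\mathcal B\times\{-2,2\}$. The kernel $\Phi_U$ is uniform, and every row of $\Phi_C(a)$ is the average of the uniform law and the point mass at $(b(a),2)$. For every function $f$,
$$
\mathbb E[\zeta^+f(b^+)\mid a]=\alpha f(b(a)). \tag{1}
$$
Given $a$, the state $w^+$ is independent of the next local states.

*Value registers.* Let $\mathcal X=\{0,\dots,n\}$ and let $\varphi_U$ be uniform. For $f\in\mathbb R^n$ and a small rational $\epsilon>0$, let $P[f]$ give mass $1/(n+1)+\epsilon f_j$ to each $j\ge1$ and the remaining mass to $0$. Write $u_j=V(j)-V(0)$, let $\bar V$ be the average of $V$, and put $\eta=\delta\epsilon\alpha$. If a row of $\varphi_C$ is $P[f]$, the corresponding row of $\varphi$ gives
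$$
\delta\,\mathbb E V(x^+)=\delta\bar V+\eta f^\top u. \tag{2}
$$
For a vector or matrix, the suffix $[x]$ denotes entry or row $x$, taken to be zero when $x=0$.

### Proof of Proposition 3.3

**(1) The game.** The actions are the nodes, the edges, and $H$. Order them with $H$ first and each no-edge before the corresponding yes-edge. For an edge $a$, let $\operatorname{pre}(a)$ consist of the node it leaves. For a node $a$, let $\operatorname{pre}(a)$ be the set of edges entering it.

Let $n=2d$, write vectors as $(v,v')$, and define $N(v,v')=(v',0)$. To each action $b$ attach a matrix $L_b$ and a vector $k_b$, both zero except as follows:

- for an assignment node $p$, $L_p(v,v')=(B_pv,A_pv)$;
- for a test node $p$, $L_p(v,v')=(0,v)$;
- for an edge $b$ leaving an assignment or a test, $L_b(v,v')=(v,0)$;
- for the edge $b$ leaving a load node $p$, $k_b=(v_p,0)$.

Let $c_{b,a}=(c_p,0)$ if $b=p$ is a test and $a$ is its yes-edge, and let $c_{b,a}=0$ otherwise. Define
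$$
R(b,a)=\mathbf 1_{b\in\operatorname{pre}(a)}\ \ (a\neq H),\qquad R(b,H)=\tfrac34\ \ (b\ne H),\qquad R(H,H)=2|\mathcal X|.
$$
Use the echo environment with $b(a)=a$ and $s=w$, and set
$$
\begin{aligned}
g(x,a,(b,\zeta))&=\zeta\big(k_b[x]+R(b,a)\big)+\tfrac{\alpha_0}{4}\mathbf 1_{a=H},\\
\varphi_C(x,(b,\zeta),a)&=P\big[N[x]+\zeta L_b[x]+\zeta c_{b,a}\big],\\
Q^\circ(x,a)&=\mathbf 1_{a=\mathrm{START}} .
\end{aligned}
$$
Choose $\epsilon$ so that all entries of $\varphi_C$ lie in $[0.9/|\mathcal X|,\,1.1/|\mathcal X|]$ and $\epsilon|c_{b,a}^\top u|\le1/20$ for every admissible $Q$. This is possible because $g$ does not depend on $\epsilon$. The joint transition matrix is positive, so Assumption 2.2 holds.

**(2) The update.** Fix $\alpha>0$, an admissible $Q$ and any strategy $\sigma$. Let $\nu$ be the stationary law of the action. Let $\nu_x$ be the stationary law of the previous action given the current local state $x$. Bayes' rule gives
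$$
\tfrac9{11}\,\nu(b)\le\nu_x(b)\le\tfrac{11}9\,\nu(b). \tag{3}
$$
By (1) and (2),
$$
F_\sigma(Q)(x,a)=\delta\bar V+\eta(Nu)[x]+\alpha\sum_b\nu_x(b)(\eta L_bu+k_b)[x]+\alpha h_x(a), \tag{4}
$$
where the only term depending on $a$ is the score
$$
h_x(a)=\sum_b\nu_x(b)\big(R(b,a)+\eta c_{b,a}^\top u\big)+\frac{\alpha_0}{4\alpha}\mathbf 1_{a=H}.
$$
We have $h_x(H)\ge3/4$, and $h_x(a)\le\nu_x(\operatorname{pre}(a))+1/20$ for $a\ne H$. Hence, if $a\neq H$ maximizes some $h_x$, then
$$
\nu(\operatorname{pre}(a))\ge\tfrac9{11}\cdot\tfrac7{10}>\tfrac12 . \tag{5}
$$

**(3) The equilibrium.** If an EEE uses a node, (5) shows that edges have total frequency above $1/2$. If it uses an edge, nodes have total frequency above $1/2$. Each case implies the other, and they cannot both hold. So an EEE uses only $H$.

Conversely, $\sigma\equiv H$ gives $h_x(H)=2|\mathcal X|+\alpha_0/(4\alpha)$ and $h_x(a)=0$ otherwise. It is therefore the unique EEE, with the stated margin.

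**(4) Strategies become constant across states.** If a pure strategy uses $H$ in some state, then $\nu(H)\ge0.9/|\mathcal X|$. By (3), $h_x(H)>1.4$ for all $x$, while every other score is at most $1.05$. All later strategies are then identically $H$, and $Q^{(t)}$ converges.

Next, $\sigma^{(1)}$ uses at most one action other than $H$. Indeed, by (5), two such actions would have intersecting predecessor sets, so they would be the two edges of a test $p$. Their scores differ by
$$
h_x(\text{yes})-h_x(\text{no})=\eta\,\nu_x(p)\,c_{p,\text{yes}}^\top u .
$$
By (3), the sign of this difference is independent of $x$. With the fixed ordering, the same edge is preferred in every state, a contradiction.

Thus every trajectory is either absorbed at $H$ or has a constant strategy at time 1.

**(5) Constant strategies execute the program.** If $\sigma\equiv b$, the scores do not depend on $x$, so the next strategy is constant. Equation (4) gives
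$$
u^+=\eta(N+\alpha L_b)u+\alpha k_b. \tag{6}
$$
For $b\neq H$, each $a\ne H$ with $b\in\operatorname{pre}(a)$ scores $1+\eta c_{b,a}^\top u$. The action $H$ scores $3/4+\alpha_0/(4\alpha)$, and all others score zero.

If $\alpha\le\alpha_0$, a node is followed by an edge or $H$, and an edge is followed by $H$. This proves $(0,\alpha_0]\subseteq C^\forall$.

Let $\alpha>\alpha_0$, so that $H$ scores less than 1. Say that $Q$ *represents* $(p,v)$ if its greedy strategy is identically $p$ and $u=\theta(v,0)$ for some $\theta>0$. The next action is then the edge that the program follows, and the action after it is the endpoint of that edge. For an assignment, two applications of (6) give
$$
\theta(v,0)\ \longmapsto\ \theta\eta\alpha(B_pv,A_pv)\ \longmapsto\ \theta\eta^2\alpha\big((A_p+\alpha B_p)v,0\big).
$$
A test is the case $A_p=I$, $B_p=0$. For a load, two applications give $\alpha(v_p,0)$. So two iterations execute one node. If the run halts, the strategy is absorbed at $H$.

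If the run does not halt, $Q^{(t)}$ does not converge. Otherwise any strategy occurring infinitely often would be optimal for the limit and its update would fix the limit. That strategy would be an EEE different from $H$.

Finally, $Q^\circ$ represents $(\mathrm{START},0)$. Every configuration $(p,v)$ is represented by $Q(x,a)=\theta((v,0)[x]+\mathbf 1_{a=p})$, which is admissible for small $\theta$. Every trajectory that is not absorbed eventually represents a configuration, by step (4) and because an edge update sets the second block of $u$ to zero. Both equivalences follow. ∎

### Proof of Theorem 3.4

**(1) Necessity.** Consider a strict family. If $\|Q^{(t)}-Q^*\|<\xi(\alpha)/2$, the greedy strategy is the equilibrium strategy $\sigma^*$, and all later updates contract toward $Q^*$. Conversely, as just noted, a convergent trajectory yields an EEE, so its limit is $Q^*$. Convergence is therefore equivalent to
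$$
\exists t:\quad\|Q^{(t)}-Q^*\|<\xi(\alpha)/2. \tag{7}
$$
For fixed $t$, this inequality is a first-order condition on $(\alpha,Q^{(0)})$ over the ordered real field, computable from $t$ and the family. Tarski's algorithm [17] converts any such condition into an equivalent Boolean combination of integer polynomial inequalities. Substituting $Q^\circ$ shows that $C^\circ$ is enumerable. Quantifying over all admissible $Q^{(0)}$ shows that $C^\forall$ is $\Pi^1_1$.

For the initial interval we follow the argument of [2]. All consistent models agree at $\alpha=0$, so
$$
\Delta(\alpha):=\max_\sigma\|F_\sigma(Q^*)-F_{\sigma^*}(Q^*)\|\to0\qquad(\alpha\to0).
$$
Also $\|Q^{(t+1)}-Q^*\|\le\delta\|Q^{(t)}-Q^*\|+\Delta(\alpha)$. If the margin is bounded below, (7) follows for every initialization once $\alpha$ is small.

**(2) Encoding the sets.** For sufficiency, let $U$, $C$ and $D$ be given, with $C$ described by pairs $(J_k,\omega_k)$. For a word $\omega$, let $I(\omega)\subseteq(0,1)$ be the open rational interval whose irrational points have continued fractions beginning with $\omega$. Form a computable list of the following *boxes* in $(0,1]\times\mathbb R$:

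- $J\times(-\infty,0)$ for each piece $J$ of $U$;
- $(0,1]\times[1,\infty)$, and $(0,1]\times\{q\}$ for each rational $q\in[0,1)$;
- $(J_k\cap(0,1])\times I(\omega_k)$ for each $k$.

Let $Y$ be their union. Continued fractions identify the irrationals in $(0,1)$ with the infinite sequences of positive integers. Since $C\subseteq U$,
$$
(\alpha,-1)\in Y\iff\alpha\in U,\qquad \{\alpha\}\times\mathbb R\subseteq Y\iff\alpha\in C. \tag{8}
$$
When $C=U$, the boxes $J\times\mathbb R$ give (8) directly.

**(3) The program.** Use registers $e$, $r$, *budget* and *fuel*, and finitely many work registers. A nonnegative integer $j$ is stored as $je$. Increments and decrements are assignments, and the test $v_i-e/2>0$ distinguishes zero from positive counters.

Counter machines compute every computable function [11], so a program can generate the lists above. It can evaluate $q(\alpha)e$ by Horner's rule, and form integer combinations of $r$ and $e$ by repeated addition. Hence there is a subroutine SEARCH, without loads and writing only to work registers, that acts as follows when entered with $e>0$ and zero work registers. For $k=1,2,\dots$, it exits to $H$ if $(\alpha,r/e)$ lies in the $k$th box, and to START if $\alpha$ lies in the $k$th piece of $D$.

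Complete the program with three parts.

- START loads $e=1$, $r=-1$, *budget* $=1/2$ and zeros elsewhere, and goes to ROUND.
- ROUND adds $e$ to *budget*, copies *budget* into *fuel*, clears the work registers, and enters SEARCH.
- Each node of SEARCH is preceded by its own *guard*. The guard halts unless $e>0$, subtracts $e$ from *fuel*, and goes to ROUND unless *fuel* $>0$.

**(4) Halting.** Consider an infinite run that avoids START. The registers $e$ and $r$ are constant, and the run passes infinitely many guards, so $e>0$. Fuel therefore runs out repeatedly, and the budget tends to infinity. Thus SEARCH is executed from cleared work registers for arbitrarily many steps. Since it never exits,
$$
(\alpha,r/e)\notin Y\quad\text{and}\quad\alpha\notin D. \tag{9}
$$

On the run from START, every execution of SEARCH begins with cleared work registers and $r/e=-1$. This run can halt only if $\alpha\in U$, and can return to START only if $\alpha\in D$. By (8), (9) and disjointness, it does halt when $\alpha\in U$, and does return when $\alpha\in D$. In the latter case it is periodic.

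Let $\alpha\in C$ and start from any configuration. A run that visits START halts because $\alpha\in U$. A run that avoids START halts by (8) and (9).

If $\alpha\notin U$, the run from START is infinite. If $\alpha\in U\setminus C$, choose $r$ with $(\alpha,r)\notin Y$. The run from ROUND with this $r$ and $e=1$ is then infinite.

Proposition 3.3 now gives $C^\circ=U$ and $C^\forall=C$. For part 1 take $\alpha_0=0$. For part 2 take a rational $\alpha_0\in(0,1)$ with $(0,\alpha_0]\subseteq C$.

**(5) Size and robustness.** Generate the lists with one universal counter machine. Their index $j$ enters through a single assignment $v_i\leftarrow je$. The flow chart and the number of registers are then fixed, which bounds the size of the game. The construction is effective in $j$.

Let $\alpha\in U\cup D$ be transcendental. On the run from START, each tested quantity is one of the following: $e=1$, an element of $\mathbb Z+\frac12$, a nonzero integer polynomial in $\alpha$, or a nonzero multiple of the difference between $-1$ and a nonnegative rational. None vanishes, so for $\alpha>\alpha_0$ every greedy action is the unique maximizer. For $\alpha<\alpha_0$, the action $H$ is the unique maximizer from time 1 on.

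Only finitely many gaps between the best and second-best actions occur. For $\alpha\in U$, the gap eventually equals $\xi(\alpha)$. For $\alpha\in D$, the load at START resets $u$, so the gaps are eventually periodic. Let $\gamma>0$ be the least gap.

Suppose all errors have norm at most $\epsilon'<(1-\delta)\gamma/2$. As long as the strategies agree, contraction keeps the perturbed iterate within $\epsilon'/(1-\delta)<\gamma/2$ of the exact one. By induction, the strategies agree forever. ∎

### Proof of Corollary 3.5

For part 1, take $C=U=\varnothing$ and $\alpha_0=0$. For part 2, $\Omega\in(0,1)$ is the limit of a computable increasing sequence of rationals (see [10]), so $(0,\Omega)$ is enumerable. For part 3, take $U=(0,1]$ and let $C$ be the union of $(0,1/2]$ and a non-Borel $\Pi^1_1$ subset of $(1/2,1)$.

Both problems in part 4 belong to $\Pi^1_1$ by (7). For hardness, take a computable tree $\mathcal T$ of words of positive integers. Let $C=U$ consist of the rationals in $(0,1]$ and the intervals $I(j\omega)$ for $j\ge1$ and $\omega\notin\mathcal T$, where $j\omega$ is $\omega$ preceded by $j$.

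If $\mathcal T$ has no infinite branch, then $U=(0,1]$. If $(f_1,f_2,\dots)$ is a branch, the numbers $[0;j,f_1,f_2,\dots]$ lie outside $U$ and tend to zero as $j\to\infty$. The family is computable from an index of $\mathcal T$, which completes the reduction. ∎

### Proof of Proposition 3.6

The continuation term in $F_\sigma$ does not depend on the action. Hence the differences between action values at time $t+1$, and therefore $\sigma^{(t+1)}$, depend only on $(\alpha,\sigma^{(t)})$.

If there are $m$ pure joint strategies, the strategy sequence enters a cycle by time $m$. A cycle of length one gives convergence by contraction. A longer cycle makes the action differences periodic and nonconstant. So convergence is equivalent to $\sigma^{(m)}=\sigma^{(m+1)}$. This is a single first-order condition on $(\alpha,Q^{(0)})$, and Tarski's algorithm gives both claims. ∎

The softmax construction needs the following form of the simulation of machines by networks [12], [13]. Here $[\cdot]_+$ is the coordinatewise positive part.

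**Proposition A.1.** *Let $U,D\subseteq(0,1]$ be effectively open. There are rational matrices $A,B$ and a nonzero rational vector $u^0$, of dimension independent of $U$ and $D$, with the following property. For $\alpha\in(0,1]$ and $u^{t+1}=[(A+\alpha B)u^t]_+$, all $u^t$ are nonnegative, some $u_1^t$ is positive exactly when $\alpha\in U$, and some $u_2^t$ is positive exactly when $\alpha\in D$.*

*Proof.* Take a universal counter machine that runs forever and lists the intervals $(p/q,p'/q)$ of both sets, with integers $p,p'\ge0$ and $q\ge1$. For each interval it visits an instruction $*_1$ (for $U$) or $*_2$ (for $D$), with $p,p',q$ in three designated counters.

Encode a configuration by the counters and the indicators $\iota_\ell$ of the current instruction. If instruction $\ell$ tests a counter with value $j$, its two branches have indicators $[\iota_\ell-j]_+$ and $\iota_\ell-[\iota_\ell-j]_+$. The next configuration is linear in the current one and these quantities. Add two coordinates, initially zero, whose next values are
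$$
\min\{\iota_{*_i},\ [\alpha q-p]_+,\ [p'-\alpha q]_+\},\qquad i=1,2 .
$$
Since $\min(f,f')=f-[f-f']_+$, one machine step is a composition of a fixed number of layers $u\mapsto[(A_k+\alpha B_k)u]_+$. Nonnegative quantities needed later are copied through the layers.

Arrange the layers in a ring, with one block of coordinates per layer. Put the initial configuration in the first block and zeros elsewhere. Each layer maps zero to zero, so the first block holds the successive configurations, separated by zeros. Number its two added coordinates 1 and 2. ∎

### Proof of Theorem 3.8

**(1) Necessity.** Let $G_\alpha$ be the softmax update of a stable family. It is jointly continuous in $(\alpha,Q)$, and the admissible set is compact. The map $\alpha\mapsto Q_\alpha^*$ therefore has a closed graph and is continuous. By compactness, there is a rational $\gamma>0$ such that $\|G_\alpha(Q)-Q\|<\gamma$ implies $\|Q-Q_\alpha^*\|<\rho$ for every $\alpha$ and admissible $Q$.

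Convergence is thus equivalent to $\|Q^{(t+1)}-Q^{(t)}\|<\gamma$ for some $t$. These norms are computable continuous functions of $\alpha$, uniformly in $t$, so the convergence set is effectively open in $[0,1]$. It contains $0$ because $G_0$ is a contraction, and hence it contains an initial interval.

**(2) The game.** For sufficiency, fix a rational $\alpha_0>0$ with $(0,\alpha_0]\subseteq U$, and put $K=8/\alpha_0$. Choose an integer $L>2$ so large that the positive fixed point $y_L$ of $y\mapsto\tanh(Ly/2)$ satisfies $K(1-y_L)<1/2$. Take $A,B,u^0$ from Proposition A.1, and define $c$ by $c^\top u=u_1-u_2$.

Agent 1 has value registers of the same dimension and actions $(j,\theta_0)\in\{0,1\}\times\{\pm1\}$. Agent 2 has one local state and actions $(\theta_1,\dots,\theta_4)\in\{\pm1\}^4$. The echo environment uses $b(a)=(\theta_0,\dots,\theta_4)$. Agent 1 observes only $\zeta$, and agent 2 observes $(b,\zeta)$. Set $g_1\equiv1$ and
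$$
\begin{aligned}
\varphi_{C,1}(x,\zeta,(j,\theta_0))&=P\big[j(A[x]+\zeta B[x])+\theta_0c\big],\\
g_2&=\tau\zeta\big[-K(\theta_1+\theta_2+\theta_3)\,b_1b_2b_3(1-b_4)+\theta_4(KL\,b_1b_2b_4+b_0)\big].
\end{aligned}
$$
Choose $\epsilon$ so that $\varphi_{C,1}$ is positive. Assumption 2.2 then holds. The admissible initialization is
$$
Q_1^\circ(x,\cdot)=u^0[x]/\|u^0\|,\qquad Q_2^\circ=\tau(\theta_1+\theta_2+\theta_3).
$$

**(3) Reduced dynamics.** Under every strategy, $\zeta$ is independent of agent 1's state and has mean $\alpha$. So agent 1 performs ordinary value iteration with constant reward, and $Q_1^{(t)}\to1/(1-\delta)$ from every initialization. By (2),
$$
Q_1^+(x,(j,\theta_0))=1+\delta\bar V+\eta j\,((A+\alpha B)u)[x]+\eta\theta_0c^\top u .
$$
Hence $u^+=\eta[(A+\alpha B)u]_+$. The mean $\beta_t$ of $\theta_0$ satisfies
$$
\beta_{t+1}=\tanh(\eta c^\top u^{(t)}/\tau),
$$
and tends to zero.

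From $Q^\circ$ we have $\beta_0=0$, and $u^{(t)}$ is a positive multiple of $u^t$ for $\alpha>0$. If $\alpha\in U$, all $\beta_t$ are nonnegative and one is positive. If $\alpha\notin U$, all are nonpositive, and one is negative when $\alpha\in D$.

After any update, and also at $Q^\circ$, the function $Q_2$ is affine in $\theta_1+\theta_2+\theta_3$ and $\theta_4$. Under softmax these four signs are independent. The first three have a common mean $m_t$, and the last has mean $y_t$. By (1),
$$
m_{t+1}=-\tanh\big(K\alpha\, m_t^3(1-y_t)\big),\qquad y_{t+1}=\tanh\big(KL\alpha\, m_t^2y_t+\alpha\beta_t\big). \tag{10}
$$
From $Q^\circ$ we have $m_0=\tanh1>1/2$ and $y_0=0$.

**(4) Stability.** Suppose that at some time
$$
2K\alpha m_t^2<1. \tag{11}
$$
Since $|m_{t+1}|\le2K\alpha m_t^2|m_t|$, it follows that $m_t\to0$. Then $y_t\to0$ by (10). Moreover $\|Q_2^{(t+1)}\|\le\delta\|Q_2^{(t)}\|+o(1)$, so $Q_2^{(t)}\to0$.

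At a fixed point, $Q_1\equiv1/(1-\delta)$ and $\beta=0$. The first equation of (10) forces $m=0$, and the second then gives $y=0$. So the unique fixed point has $Q_2=0$.

If $Q_2^{(0)}$ is sufficiently close to zero, its softmax policy is close to uniform, so the mean of $\theta_1\theta_2\theta_3(1-\theta_4)$ is small. Then (11) holds at time 1, uniformly in $\alpha$. The family is stable.

**(5) Convergence on $U$.** Let $\alpha\in U$, start from $Q^\circ$, and suppose (11) never holds. By (10), $y_t$ is always nonnegative, becomes positive, and satisfies $y_{t+1}\ge\tanh(Ly_t/2)$. Hence $\liminf y_t\ge y_L$. For large $t$ this gives
$$
|m_{t+1}|\le K(1-y_t)|m_t|\le|m_t|/2,
$$
which forces (11), a contradiction. The iteration therefore converges.

**(6) Failure outside $U$.** If $\alpha\notin U$, then $K\alpha\ge8$, and $y_t\le0$ along the trajectory from $Q^\circ$. Whenever $|m_t|>1/2$ and $y_t\le0$, equation (10) gives $|m_{t+1}|\ge\tanh1>1/2$, with the opposite sign. So the iteration does not converge.

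Finally, let $\alpha\in D$. For some $t_0\ge1$ and $\gamma\in(0,1/2)$ we have $y_{t_0}<-\gamma$ and $|m_{t_0}|>1/2$. These inequalities persist for initializations near $Q^\circ$. Since agent 1's update is a contraction, we may shrink the neighborhood so that also $\beta_t\le\gamma$ for all $t\ge1$.

If both inequalities hold at time $t$, then $KL\alpha m_t^2\ge4$, so $y_{t+1}\le-\tanh(3\gamma)<-\gamma$. Also $|m_{t+1}|>1/2$, with the opposite sign. By induction, the oscillation persists throughout this neighborhood. ∎
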